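\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\oh}{\overline{H}}
\newcommand{\lh}{\underline{H}}
\newcommand{\com}{\mathbb{C}}
\newcommand{\one}{\mathds{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ket}[1]{\vert#1\rangle}
\newcommand{\bra}[1]{\langle#1\vert}

\begin{document}

\title{Every computable ergodic spin-1/2 chain\\ embeds in a nearest-neighbour ground state}
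\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum Brudno relation between G\'acs complexity and von Neumann entropy has been formulated for ergodic, computable states of spin chains. We show that these two hypotheses have an exact physical meaning. A translation invariant state of the spin-1/2 chain is ergodic and computable if and only if it embeds computably in the unique translation invariant ground state of a frustration-free nearest-neighbour interaction, with rational entries, on a chain of larger spins. The embedding is a shift-covariant, not necessarily unital, $*$-homomorphism into the von Neumann algebra of the ground state, and it reproduces all correlation functions exactly. The ground state can be chosen with the same entropy rate. Its finite-volume ground spaces are then typical subspaces on which the largest G\'acs complexity per site tends to that rate. The proof combines a quantum Jewett--Krieger construction with a Hamiltonian that simulates itself.
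\end{abstract}

\section{Introduction}

For an ergodic classical source, Brudno's theorem~\cite{Brudno} identifies the entropy rate with the number of bits per symbol needed to describe almost any output. On a quantum spin chain, sets of typical strings are replaced by the typical subspaces of the quantum Shannon--McMillan theorem~\cite{BKSS}. Relations of Brudno type have been given for the qubit complexity in~\cite{BKMSS}, and for the complexity of G\'acs~\cite{Gacs} by Benatti, Khabbazi Oskouei and Shafiei Deh Abad~\cite{BKS}. The latter work considers faithful states that are ergodic and semi-computable. It looks for subspaces all of whose vectors have a complexity per site close to the entropy rate.

Ergodicity is a familiar physical assumption. Computability, instead, seems to be dictated by the method, and typical subspaces are defined by highly non-local conditions. One may thus ask how much of this picture can be produced by a local physical law. One implication is easy. If a finite-range interaction with rational entries has only one translation invariant ground state, then that state is ergodic and computable, and so is any state that can be effectively and covariantly read from it. For classical chains the converse fails badly, since a finite list of forbidden words that allows some sequence also allows a periodic one.

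We prove that for quantum chains the converse holds (Theorem~\ref{thm:main}). For every computable ergodic state $\omega$ of the spin-1/2 chain there is a frustration-free nearest-neighbour interaction, on a chain of larger spins, with exactly one translation invariant ground state. This ground state contains an exact copy of $\omega$ and has the same entropy rate. The copy is carried by dressed spin operators, which belong to the von Neumann algebra of the ground state and act on it almost as the bare ones do. No faithfulness, purity or clustering is required of $\omega$. The finite-volume ground spaces are typical subspaces defined by nearest-neighbour equations, and Brudno's relation holds for them.

The proof has two parts. On one hand, we recode $\omega$ into the only invariant state that obeys a certain computable hierarchy of subspace constraints. This step is modelled on the theorem of Jewett and Krieger~\cite{Jewett,Krieger}. On the other hand, we show that a single nearest-neighbour interaction can enforce any such hierarchy. As a by-product, every consistent computable list of rational local constraints, of unbounded ranges, is simulated at the level of invariant states by one nearest-neighbour constraint, with no change of entropy (Corollary~\ref{cor:sim}).

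Parent Hamiltonians are known for special classes of states. They have finite range for injective matrix product states~\cite{FNW}, and rapidly decaying tails for the quasi-free states recently found by Liu and Yi~\cite{LY}. History states~\cite{KSV,AGIK} have been used in translation invariant chains to encode computations~\cite{GI,BCLP}, to produce large entanglement up to a prescribed scale~\cite{Irani} and to simulate finite spin systems~\cite{KPBC}. Those constructions encode finite objects in finite segments, whereas here a prescribed state has to be reproduced at all distances. The closest classical results are those of Hochman~\cite{Hochman}, Aubrun and Sablik~\cite{AS}, and Durand, Romashchenko and Shen~\cite{DRS}. They enforce a computable list of forbidden words by local rules, at the price of extra space dimensions along which the sequence is repeated. We borrow from G\'acs~\cite{Gacs86} and from~\cite{DRS} the idea of rules that verify their own next level. The additional difficulty is that quantum data cannot be copied, so that testing a long constraint disturbs the short ones.

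\section{Quantum Spin Chains, Ground States and Complexity}

In this section we fix the notation and prove the easy half of the characterization.

\subsection{States and Ground States}

Let $\M_d$ be the quasi-local algebra of the two-sided chain with site space $\com^d$, and let $\Theta$ be the shift. An \emph{invariant} state $\omega=\omega\circ\Theta$ has density matrices $\rho^{(n)}$ on $n$ consecutive sites. It has a GNS representation $\pi$, with cyclic vector $\Omega$ and shift unitary $U$. We write $\|A\|_\omega=\omega(A^\dag A)^{1/2}$, and logarithms are in base $2$.

We use the following standard facts~\cite{BR}. The state $\omega$ is ergodic, that is extremal invariant, if and only if $\Omega$ spans the fixed vectors of $U$. The entropy rate
\[
s(\omega)=\lim_n\tfrac1nS(\rho^{(n)})=\inf_n\tfrac1nS(\rho^{(n)})
\]
is affine and upper semi-continuous in the weak$^*$ topology. Conjugation by an infinite product of mutually commuting unitaries of bounded range changes the entropy of an interval by a bounded amount.

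A matrix or vector is called \emph{rational} if its entries lie in $\mathbb Q+i\mathbb Q$, and a subspace is rational if its projection is. A state is \emph{computable} if one algorithm approximates every $\rho^{(n)}$ to any given precision. This includes the semi-computable states of~\cite{BKS}, because $\rho'\le\rho^{(n)}$ implies $\|\rho^{(n)}-\rho'\|_1=1-\Tr\rho'$.

\begin{defn}
An \emph{interaction} is a positive matrix $h$ on $r$ consecutive sites; it is \emph{nearest-neighbour} if $r=2$. Its translate to $[x,x+r)$ is denoted by $h_x$. An \emph{invariant ground state} is an invariant state that minimizes $\omega(h)$. The interaction is \emph{frustration-free} if the minimum is $0$.
\end{defn}

For invariant states this is the usual notion of ground state~\cite[Theorem 6.2.58]{BR}.

\subsection{Embeddings}

Below, $\D$ is a spin chain, possibly tensored with the continuous functions on a classical subshift.

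\begin{defn}
Let $\sigma$ and $\hat\omega$ be invariant states on $\D$ and $\M_d$, and let $(\pi,\Omega,U)$ refer to $\hat\omega$. An \emph{embedding} of $\sigma$ in $\hat\omega$ is a $*$-homomorphism $\iota:\D\to\pi(\M_d)''$, not necessarily unital, such that
\[
\iota(\Theta A)=U\iota(A)U^\dag,\qquad \langle\Omega,\iota(A)\Omega\rangle=\sigma(A).
\]
It is \emph{computable} if, from a rational local $A$ and an integer $m$, an algorithm finds a rational local $A'$ with $\|\iota(A)\Omega-\pi(A')\Omega\|\le2^{-m}$.
\end{defn}

For commutative algebras, an embedding is the same thing as a factor map of ergodic theory.

\begin{lem}\label{lem:limit}
Let $\theta_m:\D\to\mathcal N=\pi(\M_d)''$ be shift-covariant $*$-homomorphisms with $\theta_m(\one)\Omega=\Omega$. Suppose that $\xi_A=\lim_m\theta_m(A)\Omega$ exists for all local $A$. Then there is a shift-covariant $*$-homomorphism $\iota:\D\to\mathcal N$ with $\iota(A)\Omega=\xi_A$.
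\end{lem}

\begin{proof}
The projection $p$ onto the closed span of the sets $\mathcal N'\xi_B$ belongs to $\mathcal N$, commutes with $U$ and fixes $\Omega$. We have $\theta_m(A)\xi_B=\theta_m(AB)\Omega+o(1)\to\xi_{AB}$. Hence $\theta_m(A)p$ converges strongly to some $\iota(A)\in p\mathcal Np$, with $\iota(A)\xi_B=\xi_{AB}$. This map is multiplicative and covariant. It preserves adjoints, being the weak limit of $p\,\theta_m(\cdot)\,p$.
\end{proof}

\begin{prop}\label{prop:easy}
If $\hat\omega$ is the only invariant ground state of a rational interaction $h$, then every invariant state on $\M_2$ with a computable embedding in $\hat\omega$ is ergodic and computable.
\end{prop}

\begin{proof}
The invariant ground states form a face of the invariant states, so $\hat\omega$ is ergodic. Let $A=A^\dag$ be rational and local, and let $e(\lambda)$ be the minimum of $\tau(h+\lambda A)$ over invariant $\tau$. The lowest energy per site of an open chain of length $n$ approximates $e(\lambda)$ with an explicit error $O(1/n)$. Thus $e(\lambda)$ can be computed for rational $\lambda$. For $\lambda>0$,
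\[
\frac{e(\lambda)-e(0)}{\lambda}\le\hat\omega(A)\le\frac{e(0)-e(-\lambda)}{\lambda}.
\]
By uniqueness, the minimizers converge to $\hat\omega$ as $\lambda\to0$, so both bounds tend to $\hat\omega(A)$. Therefore $\hat\omega$ is computable, and so is the embedded state. The latter is ergodic because $\iota$ identifies its GNS space, covariantly, with a subspace of that of $\hat\omega$.
\end{proof}

\subsection{G\'acs Complexity}

There are positive matrices $\hat\mu^{(n)}$ on $(\com^d)^{\otimes n}$, of trace at most $1$, that are universal among lower semi-computable sequences of such matrices~\cite[Theorem 2]{Gacs}. In particular, every computable sequence $\tau^{(n)}$ of density matrices satisfies $c\,\tau^{(n)}\le\hat\mu^{(n)}$ for some $c>0$ and all $n$. The two G\'acs complexities of a density matrix $\rho$ on $n$ sites are
\[
\lh(\rho)=-\log\Tr\big(\rho\,\hat\mu^{(n)}\big)\ \le\ \oh(\rho)=-\Tr\big(\rho\log\hat\mu^{(n)}\big).
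\]

\section{Nested Codes}

We shall cut the chain into nested blocks. Periodic cuts would not do, as an ergodic state need not be ergodic under powers of the shift. We use instead the words of Chacon~\cite{Chacon},
\[
\bb_0=0,\qquad \bb_{j+1}=\bb_j\,\bb_j\,1\,\bb_j,\qquad n_j=|\bb_j|=\tfrac12(3^{j+1}-1).
\]
Let $Y_j$ be the set of two-sided concatenations of the words $\bb_j$ and $\bb_j1$. These subshifts decrease to a non-empty subshift $Y$. Their elements will be called \emph{skeletons}, and an occurrence of $\bb_j$ will be called a \emph{$j$-block}.

\begin{lem}\label{lem:chacon}
\begin{enumerate}
\item In $y\in Y_j$, the only $j$-blocks are those of the concatenation.
\item A sequence belongs to $Y_j$ if all its subwords of length $4n_j$ occur in $Y_j$.
\item Let $\omega$ be ergodic, $A$ local and $i$ fixed. Let $\overline A$ be the average of $\Theta^xA$ over the starting points $x$ of the $i$-blocks in $\bb_j$. Then $\|\overline A-\omega(A)\|_\omega\to0$ as $j\to\infty$.
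\end{enumerate}
\end{lem}

\begin{proof}
The first claim is clear for $j=0$. In an element of $Y_{j+1}$, the gaps between successive $j$-blocks have lengths $\ldots,0,1,*,0,1,*,\ldots$. The pair $0,1$ appears only at the expected places, so the claim follows by induction.

In a sequence as in the second claim, $j$-blocks occur arbitrarily far to the left, and each is followed by $\bb_j$ or $1\bb_j$. The sequence therefore lies in the closed set $Y_j$.

Finally, $\pi(\overline A)\Omega=\prod_{l=i}^{j-1}\frac13(\one+U^{n_l}+U^{2n_l+1})\,\pi(A)\Omega$. If $|z|=1$ and $z\ne1$, then $\max_{|w|=1}|1+w+zw^2|<3$. By the spectral theorem, the product tends strongly to the projection onto the fixed vectors of $U$.
\end{proof}

The \emph{height} of a site is the least $j$ such that the site lies in a $j$-block, and is infinite if there is none. A $j$-block has $3^{j-i}$ sites of each height $i\le j$. Every invariant measure on $Y_j$ has entropy rate at most $1/n_j$. It gives a probability between $1/(n_j+1)$ and $1/n_j$ to a $j$-block starting at a given site, and for every interval $I$
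\begin{equation}\label{eq:inside}
\mathrm{Prob}\,(I\text{ is not contained in a $j$-block})\le 2|I|/n_j.
\end{equation}

\begin{defn}
A \emph{nested code} with $q$ data qubits per site is a sequence of non-zero rational subspaces $G_j\subseteq(\com^{2^q})^{\otimes n_j}$, whose projections $P_j$ are printed by an algorithm, such that
\[
G_{j+1}\subseteq G_j\otimes G_j\otimes\com^{2^q}\otimes G_j.
\]
A \emph{code state} is an invariant state $\sigma$ on $\D=C(Y)\otimes\M_{2^q}$ in which the data of every $j$-block lie in $G_j$. That is, $\sigma\big([\bb_j]\otimes(\one-P_j)\big)=0$ for all $j$, where $[\bb_j]$ is the indicator of a $j$-block at $[0,n_j)$.
\end{defn}

Code states exist: fix an invariant measure on $Y$, fill all $j$-blocks with a unit vector of $G_j$ and the other sites with zeros, and take a limit point in $j$. When computing entropies, we regard the skeleton as one more, diagonal, qubit per site.

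\section{Nested Codes and Ground States}

Aim of this section is to realize any nested code by a nearest-neighbour interaction. Constraints will be checked by rare quantum fluctuations, called rods, each of which runs a test on the part of the chain that it covers.

\subsection{A Gas of Rods}

Consider a chain of \emph{cells}, each made of a \emph{label} register, some \emph{work} qubits and a finite-dimensional \emph{content}. Fix integers $T>N\ge2$ and a rational number $a>0$. A head starts at $i(1)=1$, moves by one unit at each time, and turns only at $N$ and at $1$. Its position at time $t$ is $i(t)$, and we assume $i(T)=1$. The labels are $0$ (idle), $\triangleright_i$, $\triangleleft_i$ and $[t]$. For $1\le t\le T$, the \emph{rod of age $t$} is the word
\[
\ell_t=\begin{cases}
\triangleright_1\cdots\triangleright_{t-1}\,[t], & t\le N,\\
\triangleright_1\cdots\triangleright_{i(t)-1}\,[t]\,\triangleleft_{i(t)+1}\cdots\triangleleft_N, & t>N.
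\end{cases}
\]
A label sequence is \emph{legal} if it is a concatenation of rods and zeros. A non-zero label tells its position in the rod, on which side the head is, and whether the rod ends there. Hence a sequence is legal as soon as each pair of adjacent labels occurs in some legal sequence.

Step $t$ produces $\ell_t$ by replacing a word $u_t$ with a word $u_t'$. Step $1$ is $0\to[1]$. For $2\le t\le N$, step $t$ is $[t-1]\,0\to\triangleright_{t-1}[t]$. The later steps move the head between two adjacent cells of the rod. In a legal sequence, each such replacement, or its inverse, changes the age of one rod and preserves legality.

With each $t>N$ we associate a unitary gate $O_t$, acting on the work qubits and contents of the two cells of step $t$. We set $O_t=\one$ for $t\le N$. Contents and gates may depend on the position along the chain. The \emph{rod terms} are the following positive operators, placed at all positions:
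\begin{itemize}
\item[(R1)] the projections onto illegal pairs of labels, and onto idle cells whose work qubits are not all $0$;
\item[(R2)] the operators $L_t^\dag L_t$, where $L_t=\bra{u_t'}\otimes\one-a_t\bra{u_t}\otimes O_t$, with $a_1=a$ and $a_t=1$ for $t>1$;
\item[(R3)] the projection onto a cell with label $[T]$ whose first work qubit, the \emph{flag}, is $1$.
\end{itemize}

Let $W_x$ apply $O_t\cdots O_1$ if the $N$ cells starting at $x$ carry $\ell_t$ for some $t\ge N$, and do nothing otherwise. Two such rods cannot overlap, so the $W_x$ commute. Let $\alpha(A)=W^\dag AW$ be the automorphism defined by the formal product $W=\prod_xW_x$, and put $\eta=NTa^2$.

\begin{lem}\label{lem:rods}
There is a pure invariant state $\phi$ of the labels and work qubits, with bounded entropy on intervals, for which the following hold.
\begin{enumerate}
\item A state vanishes on all terms {\rm(R1)} and {\rm(R2)} if and only if it equals $\Gamma\sigma:=(\phi\otimes\sigma)\circ\alpha$ for a state $\sigma$ of the contents, which is then unique.
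\item In $\Gamma\sigma$, the expectation of {\rm(R3)} at $x$ is $\kappa$ times the probability that $O_T\cdots O_1$, placed at $x$ and run on $\sigma$ with work qubits $0$, sets the flag to $1$. Here $0<\kappa\le\eta$.
\item Extend $\sigma$ by setting all labels and work qubits to $0$. If $A$ acts on $m$ cells, then $|\Gamma\sigma(A)-\sigma(A)|\le3\sqrt{m\eta}\,\|A\|$. If $A$ acts only on their contents, then $\|\alpha^{-1}(A)-A\|_{\Gamma\sigma}\le2\sqrt{m\eta}\,\|A\|$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider first the labels alone, with all $O_t=\one$. Let $\Phi_{[u,v)}$ be the normalized sum of $a^{\#\text{rods}}\ket w$ over the concatenations $w$ of rods and zeros that fill $[u,v)$. Call a cell a \emph{cut} if it is idle or begins a rod. In a legal sequence, any $N$ consecutive cells contain a cut.

Take a vector on $[-2M,2M]$, $M>2N$, annihilated by the terms inside this interval. Decompose it according to the first cut $u\ge-M$ and the last cut $v\le M$. Undoing the rods in $[u,v)$ does not change $u$ or $v$, and by (R2) it divides the amplitude by $a$ for each rod. So each component has the form $\Phi_{[u,v)}\otimes\Psi$. On observables in $[-M+N,M-N]$, every zero-energy state is therefore a mixture of at most $N^2$ states $\Phi_{[u,v)}$.

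Now apply the same decomposition to $\Phi_{[u,v)}$, with a fixed $M_0$ in place of $M$. The weights are probabilities for a renewal process pinned at $u$ and $v$. Its pieces $0$ and $\ell_t$ have probabilities $\lambda$ and $a^2\lambda^{|\ell_t|}$, where $\lambda>0$ makes these sum to $1$. This process is aperiodic and has bounded steps. By the renewal theorem, the weights converge as $u\to-\infty$ and $v\to\infty$. Hence there is exactly one zero-energy state, $\phi=\lim\Phi_{[u,v)}$.

By uniqueness $\phi$ is invariant. It is pure because zero-energy states form a face. The mixture above shows that its entropy on intervals is bounded. A given rod appears at a given place with $a^2$ times the probability that its cells are idle, and the latter probability is positive. In particular, a given cell is non-idle with probability at most $\eta$. We extend $\phi$ by setting the work qubits to $0$.

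For general gates, $\alpha$ fixes the terms (R1). On legal labels it turns (R2) into the same terms with $O_t=\one$, because the values of $W$ before and after step $t$ differ by the factor $O_t$. So if $\tau$ vanishes on (R1) and (R2), the labels of $\tau\circ\alpha^{-1}$ are in the pure state $\phi$, and are uncorrelated with everything else. As each cell is idle with positive probability, the work qubits are $0$. The converse is immediate. This proves 1, and 2 follows with $\kappa$ the probability of $\ell_T$ at a given place.

For 3, let $Q$ project onto the labels and work qubits of the $m$ cells being $0$. Then $\alpha$ fixes $Q$ and $QAQ$, and $\phi(\one-Q)\le m\eta$. Thus $\Gamma\sigma(A)$ is within $2\sqrt{m\eta}\,\|A\|$ of $\Gamma\sigma(QAQ)=\phi(Q)\sigma(A)$, which gives the first bound. If $A$ acts only on contents, then $(\alpha^{-1}(A)-A)Q=0$, which gives the second.
\end{proof}

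\subsection{Exact Tests}

On work qubits we use the rational gates NOT, CNOT, SWAP, Toffoli, $\mathrm{diag}(1,i)$ and $\mathsf H\otimes\mathsf H$, where $\mathsf H$ is the Hadamard gate. A single $\mathsf H$ is obtained by pairing it with one on a dummy qubit. The following test is an instance of the method of linear combinations of unitaries~\cite{CW}; see~\cite{Rudolph} for its use in tests with perfect completeness.

Let $K$ be a matrix on $m$ qubits whose entries have integer real and imaginary parts, bounded by $2^b$ in modulus. For $u,z\in\{0,1\}^m$, write
\[
2K_{u\oplus z,u}=\sum_{v\in\{0,1\}^{b+2}}\chi(u,z,v),\qquad \chi(u,z,v)\in\{\pm1,\pm i\}.
\]
Explicitly, in one half of the sum the first $2^b+\mathrm{Re}\,K_{u\oplus z,u}$ terms are $1$ and the others are $-1$. The other half treats the imaginary part in the same way.

The \emph{test of $K$} uses fresh registers $z,v$. It applies Hadamard gates to them, multiplies by $\chi(u,z,v)$, and replaces the input $u$ by $u\oplus z$. It then applies Hadamard gates to $z,v$ again, and sets the flag if both are $0$. The phase $\chi$ is computed reversibly, applied and uncomputed. On an input $\psi$, the flagged component is $2^{-m-b-1}K\psi$. In particular $\|2^{-m-b-1}K\|\le1$. Hence, if $K\ge0$ and the input state is $\rho$,
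\begin{equation}\label{eq:test}
\mathrm{Prob}(\text{flag})\le2^{-b}\,\Tr(\rho K),\qquad \mathrm{Prob}(\text{flag})=0\iff\Tr(\rho K)=0.
\end{equation}

\subsection{A Self-simulating Interaction}

Fix a nested code. We need a gate that takes the data out of a $j$-block while keeping the block inside $G_j$. Choose a non-zero rational $g\in G_j$. By Lagrange's four-square theorem, there is a rational $f\in\com^2$ with $\|g\|\,\|f\|=1$. On the data of the block and $qn_j+2$ work qubits, define
\[
E\big(\psi\otimes\ket{0\cdots0}\big)=g\otimes\big(P_j\psi\otimes f\otimes\ket1\big),
\]
and let $E$ vanish when the work qubits are not all $0$. This partial isometry has orthogonal initial and final spaces. Therefore
\[
X_j=E+E^\dag+\one-E^\dag E-EE^\dag
\]
is a rational unitary, and it commutes with $P_j\otimes\one$.

Run for $k$ steps a fixed algorithm that prints $P_0,X_0,P_1,X_1,\ldots$, and let $j(k)$ be the last index completed. For large $k$ this is defined, non-decreasing and unbounded. Moreover $j(k)\le k$, and $X_{j(k)}$ acts on at most $k$ qubits.

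Each site now carries a skeleton qubit, $q$ data qubits and a \emph{memory} qubit. All operators will be diagonal in the skeleton. We define interactions $h^e_k$ for every large \emph{level} $k$ and every program $e$. The program is meant to compute the entries of an integer multiple of the interaction at any given level, but for the moment it is arbitrary.

\medskip\noindent\textbf{Cells.}\quad Put $n=n_{2k}$. In a skeleton from $Y_{2k}$, a cell of level $k$ is a $2k$-block, together with the next site if that has skeleton bit $1$. So a cell has $n+1$ slots, the last of which may be absent. Its $3^k$ memory qubits of height $k$ provide the label register and the work qubits. The idle label is written with zeros, and unused label values are illegal. The data and the remaining memory qubits form the content. We take
\[
N=2^{k^3},\qquad T=1+2N(N-1),\qquad a=2^{-k^4}.
\]
Labels then need $O(k^3)$ qubits, the head makes $N$ round trips, and $\eta\le\eta_k:=2^{-k^4}$.

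\medskip\noindent\textbf{Gates.}\quad A rod first loads its first $40$ cells into a register of work qubits, with $q+2$ qubits for each slot. Skeleton bits are copied. The data of the $j(k)$-blocks are taken out by $X_{j(k)}$. All other data qubits, and the memory qubits of height greater than $k$, are swapped out. The places of the remaining memory qubits are left at $0$. A gate addressed to an absent slot does nothing.

The rod then applies the test of a matrix $K$ to this register. We define $K$ as the sum, over the windows of length $4n_{2k+2}$ starting at the first $n+1$ sites, of the matrix that $e$ computes for level $k+1$. These windows fit in the $40$ cells since $n_{2k+2}=9n+4$, and absent slots are recognized from the copied skeleton. Each call of $e$ is stopped after $2^{(k+1)^2}$ steps, and counts as $0$ if it has not returned a Gaussian integer. We take $b=2^{(k+2)^2}$, so that $2^b$ exceeds $n+1$ times the modulus of any output.

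The function $\chi$ is computed by a Turing machine in time $2^{O(k^2)}$. We use the standard tableau circuit of that machine~\cite{AB}, made reversible by writing each intermediate bit on a fresh wire. The whole circuit has $2^{O(k^2)}$ wires and gates. Since the tableau is a regular grid, any specified gate can be found in time $2^{O(k)}$, \emph{without running $e$}.

Wire number $w$ is stored in the first work qubit of cell $w$, and wire $1$ is the flag. To execute a gate, the head carries its at most $k$ operands by swaps to spare work qubits of the appropriate cell, applies the gate and carries them back. We allot the same number $O(k)$ of round trips to every gate and fill the remaining steps with identities. For large $k$ everything fits, and $O_t$ can be found from $t$ in time $2^{O(k)}$.

\medskip\noindent\textbf{Terms.}\quad The interaction $h_k^e$ acts on $4n$ sites.
\begin{itemize}
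\item[(S1)] It equals $\one$ if the skeleton word of the window does not occur in $Y_{2k}$.
\end{itemize}
It vanishes if that word occurs in $Y_{2k}$ but does not begin with $\bb_{2k}$. Otherwise the window begins with two complete cells. Then $h_k^e$ is the sum of the rod terms starting at the first cell and of
\begin{itemize}
\item[(S2)] the projections $\one-P_{j(k)}$ on the $j(k)$-blocks of the first cell, and $\ket1\bra1$ on its memory qubits of height less than $k$.
\end{itemize}
For the finitely many $k$ at which the layout does not fit, put $h_k^e=0$. Let $D_k$ be the product of $2a^{-2}$ and of all denominators in $P_{j(k)}$ and $X_{j(k)}$. Then $D_kh^e_k$ has Gaussian integer entries.

\begin{lem}\label{lem:fixed}
There are a program $e$ and an integer $k_0$ such that, for all $k\ge k_0$, the layout fits and $e$ computes any given entry of $D_kh_k^e$ within $2^{k^2}$ steps.
\end{lem}

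\begin{proof}
An entry is indexed by two basis words of length $4n_{2k}=2^{O(k)}$. Only a bounded number of steps $t$ contribute to it, and they can be read from the labels. So one algorithm computes the entry from $e$, $k$ and the two words in time $2^{O(k)}$, with constants depending only on the length of $e$. By Kleene's recursion theorem, there is a program $e$ that prints its own text and then runs this algorithm on it. Its running time is still $2^{O(k)}$, which is eventually less than $2^{k^2}$.
\end{proof}

We fix this $e$ and write $h_k=h_k^e$. For $k\ge k_0$, a rod of level $k$ starting at site $x$ tests
\begin{equation}\label{eq:K}
K=D_{k+1}\sum_{x'=x}^{x+n}(h_{k+1})_{x'}\ge0.
\end{equation}
By (S1), $D_{k+1}$ is itself an output of $e$, so $2^b\ge(n+1)D_{k+1}$. We remain free to increase $k_0$.

\subsection{The Ground States}

Until further notice, states are considered only on observables that are diagonal in the skeleton. They can then be disintegrated with respect to the skeleton, and Lemma~\ref{lem:rods} applies to each conditional state.

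Let $\mathcal S_k$ be the set of invariant states that vanish on $h_k$. Let $\mathcal T_k\supseteq\mathcal S_k$ be the set of those that vanish on the terms (S1) and (S2) of level $k$. By Lemma~\ref{lem:chacon}, their skeletons lie in $Y_{2k}$. Let $\mathcal T_k^0\subseteq\mathcal T_k$ consist of the states whose memory of height $k$ is $0$ as well. Since the code is nested, $\mathcal T_{k+1}\subseteq\mathcal T_k^0$.

Denote by $\alpha_k$ and $\Gamma_k$ the maps of Lemma~\ref{lem:rods} at level $k$. All gates of level $k$ commute with (S1) and (S2); this is the purpose of the gates $X_j$. Hence $\Gamma_k$ maps $\mathcal T_k^0$ bijectively onto the states of $\mathcal T_k$ that vanish on (R1) and (R2).

\begin{lem}\label{lem:step}
For $k\ge k_0$, $\Gamma_k$ is a bijection from $\mathcal S_{k+1}$ onto $\mathcal S_k$. Moreover, for $\sigma\in\mathcal T_{k+1}$,
\begin{equation}\label{eq:energy}
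\Gamma_k\sigma(h_k)\le\eta_k\min\{1,\sigma(h_{k+1})\},\qquad s(\Gamma_k\sigma)=s(\sigma).
\end{equation}
\end{lem}

\begin{proof}
Let $\sigma\in\mathcal T_k^0$. Only (R3) contributes to $\Gamma_k\sigma(h_k)$. The blocks lie in $G_{j(k)}$, and the memory qubits that are not loaded are $0$. So the loaded register holds exactly the state of the $40$ cells in $\sigma$. Every site lies in a cell, so every window is tested by some rod. By Lemma~\ref{lem:rods}, \eqref{eq:test} and \eqref{eq:K}, $\Gamma_k\sigma(h_k)$ vanishes if and only if $\sigma(h_{k+1})$ does, and it obeys the stated bound.

Given the skeleton, adjoining $\phi$ adds a bounded amount to the entropy of an interval. The automorphism $\alpha_k$ also changes it by a bounded amount. So the entropy rate is preserved.
\end{proof}

\begin{thm}\label{thm:sim}
For every nested code and $\epsilon>0$ there is a rational, frustration-free, nearest-neighbour interaction, on a chain whose sites contain the data qubits as a tensor factor, with the following properties. There is an affine bijection $\hat\sigma\mapsto\sigma$ from its invariant ground states onto the code states, and $s(\hat\sigma)=s(\sigma)$. The state $\sigma$ has a computable embedding $\iota$ in $\hat\sigma$, and for data observables $A$ in an interval $I$
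\begin{equation}\label{eq:close}
\|\iota(A)\Omega-\pi(A)\Omega\|\le\epsilon\sqrt{|I|}\,\|A\|.
\end{equation}
\end{thm}

\begin{proof}
Write $\|\cdot\|_I$ for the norm of a functional restricted to $I$. By Lemma~\ref{lem:rods},
\begin{equation}\label{eq:small}
\|\Gamma_k\sigma-\sigma\|_I\le3\sqrt{|I|\,\eta_k}.
\end{equation}
The dual of $\Gamma_k$ is a contraction that enlarges supports by at most $2^{2k^3}$ sites on each side. Hence, for some interval $I_m$ with $|I_m|\le|I|+2^{2m^3}$,
\begin{equation}\label{eq:cone}
\|\Gamma_k\cdots\Gamma_{m-1}\sigma-\Gamma_k\cdots\Gamma_{m-1}\tau\|_I\le\|\sigma-\tau\|_{I_m},\qquad \sum_m\sqrt{|I_m|\,\eta_m}<\infty.
\end{equation}
In an invariant state with skeleton in $Y$, sites of infinite height have probability $0$. So $\bigcap_k\mathcal T_k$ is the set of code states, with all memory qubits equal to $0$.

\medskip\noindent\textbf{The bijection.}\quad Let $\sigma$ be a code state. By \eqref{eq:small} and \eqref{eq:cone}, the limits
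\begin{equation}\label{eq:dress}
\sigma_k=\lim_{m\to\infty}\Gamma_k\cdots\Gamma_m\,\sigma\in\mathcal T_k
\end{equation}
exist, satisfy $\sigma_k=\Gamma_k\sigma_{k+1}$, and tend to $\sigma$. Iterating \eqref{eq:energy} gives $\sigma_k(h_k)\le\eta_k\cdots\eta_m$ for every $m$. Thus $\sigma_k\in\mathcal S_k$.

Conversely, let $\sigma_{k_0}\in\mathcal S_{k_0}$. Lemma~\ref{lem:step} gives unique $\sigma_k\in\mathcal S_k$ with $\sigma_k=\Gamma_k\sigma_{k+1}$. By \eqref{eq:small} they converge to a code state $\sigma$, and $\|\sigma_m-\sigma\|_{I_m}\to0$. Then \eqref{eq:cone} shows that \eqref{eq:dress} holds. So $\sigma\mapsto\sigma_{k_0}$ is an affine bijection onto $\mathcal S_{k_0}$.

\medskip\noindent\textbf{The entropy.}\quad All $\sigma_k$ have the same entropy rate and tend to $\sigma$. Upper semi-continuity gives $s(\sigma_{k_0})\le s(\sigma)$. Applied to the limit \eqref{eq:dress}, it gives the opposite inequality.

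\medskip\noindent\textbf{The skeleton is classical.}\quad Each state in $\mathcal S_{k_0}$ extends to a zero-energy state of the full chain, by giving expectation $0$ to the off-diagonal part in the skeleton. Let $\tau$ be any extension. Invariant measures on $Y$ have zero entropy, so the skeleton in $I$ is almost surely a function of the skeleton to the left of $I$. For a skeleton word $w$ on $I$, the projection $\ket w\bra w$ is therefore a $\|\cdot\|_\tau$-limit of projections localized outside $I$. These commute with every $A$ in $I$, whence $\tau\big([\ket w\bra w,A]\big)=0$. So the extension is unique, and $\mathcal S_{k_0}$ is the set of invariant ground states of $h_{k_0}$.

\medskip\noindent\textbf{Nearest neighbours.}\quad Use Lemma~\ref{lem:rods} once more. Now each site is the content of a cell, with a new label register and new work qubits. A rod swaps out the qubits of the first $4n_{2k_0}$ sites and applies the test of $D_{k_0}h_{k_0}$. Take $N$ and $T$ large enough for this circuit, and then $a$ so small that $\eta\le\eta_{k_0}$. The sum of the rod terms is a rational nearest-neighbour interaction. By Lemma~\ref{lem:rods} and \eqref{eq:test}, its invariant zero-energy states are exactly the states $\hat\sigma=\Gamma\sigma_{k_0}$ with $\sigma_{k_0}\in\mathcal S_{k_0}$. As before, $s(\hat\sigma)=s(\sigma_{k_0})$.

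\medskip\noindent\textbf{The embedding.}\quad Let $(\pi,\Omega)$ refer to $\hat\sigma$, and $\alpha$ to the last step. In the representation $\pi\circ\alpha^{-1}$ of the contents, $\Omega$ induces $\sigma_{k_0}$. Restrict this representation to observables diagonal in the skeleton, and multiply it by the spectral projection onto skeletons in $Y$, which fixes $\Omega$. The result is a covariant $*$-homomorphism $\pi_0$ on $C(Y)\otimes\M_{2^{q+1}}$. For $A\in\D$ put
\[
\theta_m(A)=\pi_0\big(\alpha_{k_0}^{-1}\circ\cdots\circ\alpha_{m-1}^{-1}(A)\big).
\]
The gates of level $m$ do not touch memory of height less than $m$. By induction, $\sigma_{k_0}\circ\alpha_{k_0}^{-1}\circ\cdots\circ\alpha_{m-1}^{-1}$ agrees with $\sigma_m$ on observables that do not act on such memory. So, for $A$ in $I$, we have $\langle\Omega,\theta_m(A)\Omega\rangle=\sigma_m(A)\to\sigma(A)$ and
\[
\|\theta_{m+1}(A)\Omega-\theta_m(A)\Omega\|=\|\alpha_m^{-1}(A)-A\|_{\sigma_m}\le2\sqrt{|I|\,\eta_m}\,\|A\|.
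\]
Lemma~\ref{lem:limit} yields the embedding. It is computable because the automorphisms and the error bounds are explicit. Summing these bounds and the one for $\alpha$ gives \eqref{eq:close} if $k_0$ is large.
\end{proof}

\begin{cor}\label{cor:sim}
Let $A_1,A_2,\ldots$ be a computable list of rational, positive, local operators in $\M_{2^q}$. Suppose that the set $\mathcal X$ of invariant states vanishing on all of them is not empty. Then there are a rational, frustration-free, nearest-neighbour interaction and an affine map from its invariant ground states onto $\mathcal X$. The image of each ground state embeds computably in it and has the same entropy rate.
\end{cor}

\begin{proof}
Let $G_j$ be the common kernel of the translates of $A_1,\ldots,A_j$ that fit in $n_j$ sites. These subspaces form a nested code. By \eqref{eq:inside}, the data of a code state are in a state of $\mathcal X$. Each $\omega\in\mathcal X$ arises in this way from its product with an invariant measure on $Y$. The skeleton does not contribute to the entropy rate, so Theorem~\ref{thm:sim} gives the result.
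\end{proof}

\begin{example}
By a lemma of Levin~\cite{DLS}, for some $c$ there is an infinite binary sequence all of whose subwords $w$ have Kolmogorov complexity at least $|w|/2-c$. Let the $A_m$ be the projections onto the words that violate this bound. A computable state in $\mathcal X$ would let us compute an allowed word of every length $n$, and that word would have complexity $O(\log n)$. Hence some rational nearest-neighbour interaction has no computable invariant ground state. Uniqueness is thus essential in Proposition~\ref{prop:easy}.
\end{example}

\section{Nested Codes for Computable Ergodic States}

An ergodic state lies in its typical subspaces only with high probability, whereas a code state obeys its constraints with certainty. We shall replace each atypical block by a standard one, and store what has been removed in a sparse reserve.

\begin{prop}\label{prop:JK}
Let $\omega$ be a computable ergodic state on $\M_2$, and let $i_0\ge12$. There is a nested code with two data qubits per site that has exactly one code state $\sigma$, and $s(\sigma)=s(\omega)$. Moreover, there are unital covariant $*$-homomorphisms $\vartheta_i:\M_2\to\D$, $i\ge i_0$, which map local operators to local ones in a uniformly computable way, such that:
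\begin{enumerate}
\item $\vartheta_{i_0}$ identifies $\M_2$ with the chain of the first data qubits;
\item $\sigma(\vartheta_i(A))\to\omega(A)$ for all local $A$;
\item $\|\vartheta_{i+1}(A)-\vartheta_i(A)\|_\sigma\le4\cdot2^{-i/2}\|A\|$ if $A$ acts on at most $i$ consecutive sites.
\end{enumerate}
\end{prop}

\begin{proof}
Call the two data qubits of a site the \emph{system} qubit and the \emph{reserve} qubit, and put $\delta_i=4^{-i}$. We construct increasing integers $j_i\ge i+2$. Let $\K_i$ be the Hilbert space of the system qubits of a $j_i$-block and of its reserve qubits of height at most $i$.

Along with $j_i$, we construct a rational projection $P_i'$ and a computable unitary $V_i$ on $\K_i$. Let $F_i\psi=V_i(\psi\otimes\ket{0\cdots0})$ be the resulting isometry from the system qubits into $\K_i$, and put $\rho_i=F_i\rho^{(n_{j_i})}F_i^\dag$. We require
\begin{equation}\label{eq:ind}
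\omega\big(A^\dag F_i^\dag(\one-P_i')F_iA\big)<\delta_i
\end{equation}
for every contraction $A$ on at most $i$ consecutive system qubits of the block. To start, take $j_{i_0}=i_0+2$ and $V_{i_0}=\one$, and let $P'_{i_0}$ project onto the reserve qubits being $0$.

\medskip\noindent\textbf{A typical subspace.}\quad Suppose that stage $i$ is done. A $j$-block with $j>j_i$ contains $M=3^{j-j_i}$ sub-blocks $\bb_{j_i}$. Consider $\K_i^{\otimes M}$ together with the system qubits between the sub-blocks, and let $F=F_i^{\otimes M}\otimes\one$. Call a sub-block \emph{good} in the range of $P_i'$ and \emph{bad} in its kernel. Let $R$ project onto at most $2\delta_iM$ sub-blocks being bad. We claim that for large $j$ there is a rational projection $\Pi\le R$ such that:
\begin{itemize}
\item[(a)] for each unit vector in the range of $\Pi$, the average of the $M$ reduced states of the sub-blocks is at trace-norm distance less than $\delta_i$ from $\rho_i$;
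\item[(b)] $\omega\big(A^\dag F^\dag(\one-\Pi)FA\big)<\delta_{i+1}$ for every contraction $A$ on at most $i+1$ consecutive system qubits of the block.
\end{itemize}

For a matrix unit $B$ of $\K_i$, let $\overline B$ be its average over the sub-blocks. Put
\[
Z=\sum_B\big|\overline B-\Tr(\rho_iB)\big|^2,\qquad |C|^2:=C^\dag C.
\]
The norm of $Z$ is bounded independently of $j$. With $B'=F_i^\dag BF_i$, we have
\[
F^\dag ZF=\sum_B\big|\overline{B'}-\omega(B')\big|^2+O(1/M),\qquad \big\|[\overline{B'},A]\big\|=O(1/M).
\]
By Lemma~\ref{lem:chacon}, $\omega(A^\dag F^\dag ZFA)\to0$ as $j\to\infty$, uniformly over the $A$ in (b).

The fraction of bad sub-blocks is a linear combination of the $\overline B$, and $\Tr\rho_i(\one-P_i')<\delta_i$ by \eqref{eq:ind}. Hence $\one-R\le cZ$ with $c$ independent of $j$. It follows that $\one-R$ and $RZR$ also have uniformly vanishing expectations in the functionals $\omega(A^\dag F^\dag\cdot FA)$.

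Let $\Pi$ be the spectral projection of $RZR$, within the range of $R$, for eigenvalues at most $\zeta$. For small $\zeta>0$, independent of $j$, it satisfies (a). Since $\one-\Pi\le\one-R+\zeta^{-1}RZR$, it satisfies (b) for large $j$. Both conditions are open and $R$ is rational, so $\Pi$ can be taken rational. This proves the claim.

Conditions (a) and (b) are strict bounds on maxima of computable functions over finite-dimensional spheres and balls. As $\omega$ is computable, a search therefore finds a suitable pair $j,\Pi$. We set $j_{i+1}=j$.

\medskip\noindent\textbf{The repair.}\quad The space $\K_{i+1}$ is obtained by adding the $M3^{j_i-i-1}$ reserve qubits of height $i+1$. Choose rational vectors $g$ in the range of $P'_i$ and $f\in\com^2$ with $\|g\|\,\|f\|=1$. We define an isometry $J$ on the range of $R\otimes\ket0\bra0$, separately for each possible set of bad sub-blocks. It writes the indicator of that set in $M$ of the new qubits. It moves the content of each bad sub-block into further new qubits. Finally, it puts each vacated sub-block, with one more new qubit, in the state $g\otimes f$. There is enough room, because for $i\ge12$ and $j_i\ge i+2$
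\[
1+2\delta_i(2n_{j_i}+1)=1+6\cdot4^{-i}\,3^{j_i}\le3^{j_i-i-1}.
\]
This isometry is rational, and all sub-blocks are good in its range. Extend it effectively to a unitary $J$ of $\K_{i+1}$, and put
\[
V_{i+1}=J\big(V_i^{\otimes M}\otimes\one\big),\qquad P'_{i+1}=J\big(\Pi\otimes\ket0\bra0\big)J^\dag.
\]
Then (b) is \eqref{eq:ind} for $i+1$, and the induction is complete.

Let $G_{j_i}$ be the range of $P_i'$, with the reserve qubits of height greater than $i$ left free. At the other values of $j$, impose only the constraints inherited from smaller blocks. This is a nested code.

The repair leaves good sub-blocks alone. To make this precise, let $Q_m\le R\otimes\ket0\bra0$ project onto the part where sub-block $m$ is good. Then $JQ_m=J_mQ_m$, where $J_m$ is the partial isometry that repairs the other sub-blocks and acts trivially on the $m$-th factor $\K_i$. For a contraction $C$ on that factor, we get $Q_mJ^\dag CJQ_m=Q_mCQ_m$ and $JC-CJ=(J-J_m)C-C(J-J_m)$. So every unit vector $\xi$, possibly entangled with a reference system, satisfies
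\begin{align}
|\langle J\xi,CJ\xi\rangle-\langle\xi,C\xi\rangle|&\le4\|(\one-Q_m)\xi\|,\label{eq:rep1}\\
\|(JC-CJ)\xi\|&\le2\|(\one-Q_m)C\xi\|+2\|(\one-Q_m)\xi\|.\label{eq:rep2}
\end{align}

\medskip\noindent\textbf{Uniqueness.}\quad For an invariant state $\tau$ on $\D$, let $\tau_{[i]}$ be its density matrix on $\K_i$, conditioned on a $j_i$-block starting at $0$. By invariance, $\tau_{[i]}$ is the average of the reduced states of the sub-blocks in $\tau_{[i+1]}$.

If $\sigma$ is a code state, then $\sigma_{[i+1]}$ is a mixture of vectors $J\xi$ with $\xi$ in the range of $\Pi\otimes\ket0\bra0$. For these, the average of $\|(\one-Q_m)\xi\|^2$ over $m$ is at most $2\delta_i$. By (a) and \eqref{eq:rep1},
\begin{equation}\label{eq:block}
\|\sigma_{[i]}-\rho_i\|_1\le\delta_i+4\sqrt{2\delta_i}\le7\cdot2^{-i}.
\end{equation}
By \eqref{eq:inside}, a fixed interval lies in an $i$-block with probability tending to $1$, and then all its data qubits belong to one copy of $\K_i$. So $\tau_{[i]}$ determines any given local expectation in $\tau$, up to an error that tends to $0$ uniformly in $\tau$. Hence \eqref{eq:block} leaves only one code state.

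\medskip\noindent\textbf{The entropy.}\quad Take the product of an invariant measure on $Y$, of $\omega$ and of the empty reserve. Apply $V_i$ in every $j_i$-block. The resulting state $\tau^i$ has entropy rate $s(\omega)$ and satisfies $\tau^i_{[i]}=\rho_i$. So $\tau^i\to\sigma$, and $s(\sigma)\ge s(\omega)$ by upper semi-continuity.

Conversely, condition on the positions of the $j_i$-blocks. The data qubits outside the copies of $\K_i$ have density at most $2/n_i$. Subadditivity and concavity of the entropy give
\[
s(\sigma)\le\frac{S(\sigma_{[i]})+1}{n_{j_i}}+\frac2{n_i}.
\]
Now $S(\rho_i)=S(\rho^{(n_{j_i})})$. By \eqref{eq:block} and Fannes' inequality, the right-hand side tends to $s(\omega)$.

\medskip\noindent\textbf{The maps $\vartheta_i$.}\quad Let $\vartheta_i(A)$ be the system observable $A$ conjugated by $V_i$ in every $j_i$-block. Property 1 is clear. Property 2 follows from \eqref{eq:inside} and \eqref{eq:block}, since $\Tr(\rho_iV_iAV_i^\dag)=\omega(A)$.

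For property 3, let $\|A\|\le1$. Condition on the support of $A$ lying at a given place in sub-block $m$ of a $j_{i+1}$-block. Then $\Delta=\vartheta_{i+1}(A)-\vartheta_i(A)$ is the operator $JCJ^\dag-C$ on $\K_{i+1}$, where $C=V_iAV_i^\dag$.

Let $\psi$ purify $\rho^{(n_{j_{i+1}})}$ and put $\xi=F\psi\otimes\ket0$. Then $J\xi$ purifies $\rho_{i+1}$, and $C\xi=FA\psi\otimes\ket0$. By \eqref{eq:ind}, (b) and $\Pi\le R$, both $\|(\one-Q_m)\xi\|^2$ and $\|(\one-Q_m)C\xi\|^2$ are at most $2\delta_i$. Hence \eqref{eq:rep2} gives $\Tr(\rho_{i+1}\Delta^\dag\Delta)\le32\delta_i$. Using $\|\Delta\|\le2$, \eqref{eq:block} and \eqref{eq:inside}, we conclude that
\[
\|\Delta\|_\sigma^2\le32\cdot4^{-i}+28\cdot2^{-i-1}+8i/n_{j_i}\le16\cdot2^{-i}.\qedhere
\]
\end{proof}

\section{Brudno's Relation: Ground States}

We can now prove the main result. Given a frustration-free nearest-neighbour interaction $h$, let $p^{(n)}$ project onto the kernel of $\sum_{x=0}^{n-2}h_x$, that is, onto the ground space of the open chain with $n$ sites.

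\begin{thm}\label{thm:main}
An invariant state $\omega$ on $\M_2$ is ergodic and computable if and only if it has a computable embedding $\iota$ in a state $\hat\omega$ which is the only invariant ground state of a rational, frustration-free, nearest-neighbour interaction.

In that case, given $\epsilon>0$ and an integer $l$, the interaction can be chosen on a chain with site space $\com^2\otimes\com^d$, for some $d$, so that:
\begin{enumerate}
\item the dressed observables are close to the bare ones: for all $A$ on $l$ consecutive sites,
\[
\|\iota(A)\Omega-\pi(A\otimes\one)\Omega\|\le\epsilon\|A\|;
\]
\item the ground spaces are typical subspaces with the entropy rate of $\omega$:
\[
\hat\omega(p^{(n)})=1,\qquad \lim_{n\to\infty}\frac1n\log\Tr\,p^{(n)}=s(\hat\omega)=s(\omega);
\]
\item uniformly over all minimal projections $p\le p^{(n)}$,
\[
\lh(p)\le\oh(p)\le n\,s(\omega)+o(n);
\]
\item for every $\delta>0$ there are projections $q^{(n)}\le p^{(n)}$ with $\hat\omega(q^{(n)})\to1$, such that all minimal projections $p\le q^{(n)}$ satisfy
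\[
\lh(p)\ge n\,(s(\omega)-\delta).
\]
\end{enumerate}
\end{thm}

\begin{proof}
One implication is Proposition~\ref{prop:easy}. For the other, take the code of Proposition~\ref{prop:JK} with $i_0\ge\max\{12,l\}$. Apply Theorem~\ref{thm:sim} to it, with $\epsilon/(2\sqrt l)$ in place of $\epsilon$. The resulting interaction has a single invariant ground state $\hat\omega$. The code state $\sigma$ has a computable embedding $\iota_1$ in it, and $s(\hat\omega)=s(\sigma)=s(\omega)$.

Since $\|\iota_1(B)\Omega\|=\|B\|_\sigma$, the vectors $\iota_1(\vartheta_i(A))\Omega$ converge at the explicit rate given by Proposition~\ref{prop:JK}. Lemma~\ref{lem:limit} then provides a computable embedding $\iota$ of $\omega$ in $\hat\omega$.

\medskip\noindent\textbf{Proof of 1:}\quad The distance is at most $\big(\epsilon/2+4\sum_{i\ge i_0}2^{-i/2}\big)\|A\|$, so it suffices to take $i_0$ large.

\medskip\noindent\textbf{Proof of 2:}\quad The density matrices $\hat\rho^{(n)}$ of $\hat\omega$ have zero energy and are thus supported by $p^{(n)}$. Hence $\log\Tr\,p^{(n)}\ge S(\hat\rho^{(n)})\ge n\,s(\hat\omega)$. Conversely, repeat the state $p^{(n)}/\Tr\,p^{(n)}$ periodically and average over translations. The result has entropy rate $\frac1n\log\Tr\,p^{(n)}$ and energy $O(1/n)$ per site. By uniqueness it converges to $\hat\omega$, and upper semi-continuity gives the opposite bound.

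\medskip\noindent\textbf{Proof of 3:}\quad The $p^{(n)}$ are computable, being kernel projections of rational matrices. By universality, for some $c>0$,
\[
\hat\mu^{(n)}\ge c\,\Big(\frac{p^{(n)}}{\Tr\,p^{(n)}}+\frac{\one}{(2d)^n}\Big).
\]
Operator monotonicity of the logarithm gives $\oh(p)\le\log\Tr\,p^{(n)}-\log c$, and 2 applies.

\medskip\noindent\textbf{Proof of 4:}\quad Write $s=s(\omega)$. Let $q^{(n)}$ be the spectral projection of $p^{(n)}\hat\mu^{(n)}p^{(n)}$, within the range of $p^{(n)}$, for eigenvalues at most $2^{-n(s-\delta)}$. The bound on $\lh$ holds by construction. Since $\Tr\,\hat\mu^{(n)}\le1$, the projection $p^{(n)}-q^{(n)}$ has rank at most $2^{n(s-\delta)}$. If $w_n$ is its probability in $\hat\omega$, then
\[
ns\le S(\hat\rho^{(n)})\le1+w_n\,n(s-\delta)+(1-w_n)\log\Tr\,p^{(n)}.
\]
By 2, this forces $w_n\to0$.
\end{proof}

\begin{rem}
The dressing cannot be omitted. Let $\omega$ be pure and computable with all $\rho^{(n)}$ invertible, as is the invariant ground state of the XX chain. If $\omega$ were the restriction of $\hat\omega$ to the first tensor factors, purity would give $\hat\omega=\omega\otimes\omega'$. By invertibility, $\tau\otimes\omega'$ would then have zero energy for every invariant $\tau$, contradicting uniqueness.
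\end{rem}

\begin{rem}
Uniqueness is asserted among invariant states only. The state $\hat\omega$ is a mixture over skeletons, and conditioning on the skeleton gives non-invariant zero-energy states. The dimension $d$ depends on $\omega$, $\epsilon$ and $l$. If finite range is allowed in place of nearest neighbours, the last layer of rods can be dropped, and four qubits per site always suffice.
\end{rem}

\section{Conclusions}

Ergodicity and computability characterize the invariant states of the spin-1/2 chain that embed computably in the unique invariant ground state of a rational nearest-neighbour interaction. The interaction can be chosen frustration-free and adds no entropy. Its ground spaces are typical subspaces of probability one, and Brudno's relation holds for both G\'acs complexities on subspaces of them whose probability tends to one. The same self-simulating Hamiltonian reduces any consistent computable list of rational local constraints to a single one, at the level of invariant states and without leaving one dimension.

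We have obtained embeddings and not isomorphisms, since the ground state also contains the classical skeleton. We do not know whether the skeleton can always be removed, or whether a fixed site dimension suffices for nearest-neighbour interactions.

\end{document}
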